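# Every even exponent occurs in the frequency principle beyond the kernel regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kernel regime, the Linear Frequency-Principle (LFP) model predicts that a two-layer ReLU network learns a frequency in polynomial time, with an exponent fixed by the activation and the dimension. On the circle, frequency $k$ takes time of order $k^2$. We show that no such exponent exists when features are learned. We study the infinite-width gradient flow with uniform data on the circle and a balanced isotropic initialization. We construct one Lipschitz profile and accuracies $\varepsilon_1,\varepsilon_2,\dots$ such that, when the profile is repeated at frequency $k$, reaching accuracy $\varepsilon_n$ takes time of exact order $k^{2n}\log k$, for every $n$. Each of these laws holds on an open set of profiles. In particular it holds for band-limited targets, which the LFP model learns in time $O(k^2)$. The proof follows the nonlinear dynamics from initialization through an arbitrary number of plateaus.

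## 1 Introduction

The Frequency Principle (F-Principle) is the observation that neural networks fit low frequencies before high ones (Xu et al., 2019; Rahaman et al., 2019). Luo, Ma, Xu and Zhang (2020) made it quantitative for wide two-layer networks in the neural tangent kernel (NTK) regime. Their LFP model assigns each frequency a rate determined by the Fourier transform of the activation. For ReLU this rate is a negative power of the frequency, so a target with a limited band of frequencies is learned in time polynomial in the bandwidth.

The F-Principle is meant to explain networks whose features move during training. The basic question left by the LFP model is therefore whether its polynomial law survives feature learning, perhaps with a different exponent.

We answer this question negatively for the balanced mean-field flow. Theorem 1 gives matching upper and lower bounds of order $k^{2n}\log k$ on the learning time, for every $n$. Corollary 1 gives the same law for trigonometric polynomials, and exhibits a Fourier mode that is still essentially unlearned at that time. The data are uniform, the width is infinite, and nothing is assumed about the trajectory.

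The cause is a separation of two speeds. At frequency $k$, a neuron crosses one wavelength $k^2$ times faster than its norm changes. During a plateau of length $t$, the neurons gather in a few clusters, and the mass outside the clusters falls to $e^{-ct}$. If the next part of the target needs new clusters, these must grow from that mass, which takes time of order $k^2t$. The longer plateau empties the gaps further, and the argument repeats. The main work is to prove that it does repeat: old clusters must not split, and the birth of one cluster must not dislodge those still waiting to grow.

Section 2 reviews related works, and Section 3 fixes the setting. Section 4 reduces the dynamics and states the main result. Section 5 analyzes two new clusters between two fixed old ones. Section 6 shows that old clusters do act as fixed boundaries. Section 7 proves the main result, and Section 8 discusses its scope.

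## 2 Related works

Basri et al. (2019) obtained the $k^2$ law on the circle in the kernel regime. Luo et al. (2020) derived the frequency dynamics in that regime for general activations and data. Zhang et al. (2023) gave lower bounds on the learning time of high frequencies for fully trained shallow networks with bounded output weights.

For the mean-field flow, Chizat and Bach (2018) and Wojtowytsch (2020) proved conditional global optimality results without rates. Chizat et al. (2026) proved polynomial rates near a smooth positive target measure, for neurons of one sign. Lemma 1 below is a symmetric case of the standard reduction to a Wasserstein–Fisher–Rao flow, which they also use. Wojtowytsch and E (2020) derived slow training from poor approximation in high dimension. Our targets are one-dimensional and easy to approximate.

The gathering of neurons in a few directions was described by Maennel et al. (2018), and its relation to adaptive linear splines by Williams et al. (2019). The closest mechanism to ours is that of Boursier and Flammarion (2025). On three data points, they show that alignment can remove needed directions and prevent convergence. With our continuous data the neuron density stays positive, and the issue is how long it takes to recover.

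Passage times that multiply along a chain of saddles appear in Du et al. (2017), for a specially built finite-dimensional objective. We also use the classical idea of eliminating fast variables. No theorem from these works is needed in the proofs.

## 3 Preliminaries

### 3.1 Network and training

The input is $\mathbf x=(\cos\theta,\sin\theta)$ with $\theta$ uniform. Let $\sigma$ be the ReLU. The infinite-width network is $f(\theta,t)=\mathbb E_{a,\mathbf w}[a\,\sigma(\mathbf w\cdot\mathbf x)]$. With target $f^*$ and residual $r=f^*-f$, the gradient flow of the population risk $\frac12\mathbb E_\theta r^2$ is

$$
\dot a=\mathbb E_\theta[r\,\sigma(\mathbf w\cdot\mathbf x)],\qquad
\dot{\mathbf w}=a\,\mathbb E_\theta[r\,\sigma'(\mathbf w\cdot\mathbf x)\,\mathbf x].\tag{1}
$$

**Assumption 1.** Initially $\mathbf w\ne0$ has a rotation-invariant law with $\mathbb E|\mathbf w|^2=\lambda$, and $a=\pm|\mathbf w|$ with an independent fair sign.

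In particular $f(\cdot,0)=0$.

### 3.2 Targets and learning time

A *profile* is a continuous function $\psi$ on $\mathbb R$ with $\psi(x+1)=-\psi(x)$. For even $k$ we take the target

$$f^*(\theta)=\psi(k\theta/\pi).$$

Its frequencies are odd multiples of $k$. The learning time is

$$T_\varepsilon(\psi,k)=\inf\{t:\ (\mathbb E_\theta\, r(\theta,t)^2)^{1/2}\le\varepsilon\}.$$

### 3.3 The LFP prediction

At an even frequency $\xi$, the Fourier coefficient of $\sigma(\cos\theta)$ is $\pm1/(\pi(\xi^2-1))$. Freezing the tangent kernel at initialization therefore gives

$$
\partial_t\hat r(\xi)=-\frac{\lambda}{\pi^2}\,\frac{\xi^2+2}{(\xi^2-1)^2}\,\hat r(\xi).\tag{2}
$$

This is the LFP model for our setting. It learns every fixed profile to every fixed accuracy in time $O(k^2/\lambda)$. If the target has no frequency above $Nk$, its error decays at least as fast as $\exp(-\lambda t/(\pi Nk)^2)$.

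## 4 Exact reduction and main result

### 4.1 The dynamics on one period

Put $h=\pi/k$, $x=\theta/h$ and $\mathbb T=\mathbb R/2\mathbb Z$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, so that $\|r\|^2=\mathbb E_\theta r^2$. Define $2$-periodic functions by

$$
\varphi(x)=\frac{\sin(h(\frac12-|x|))}{2h\cos(h/2)},\qquad
\varphi^0(x)=\frac12\Big(\frac12-|x|\Big)\qquad(|x|\le1).
$$

Both are profiles. We have $-\varphi''-h^2\varphi=\delta_0-\delta_1$ on $\mathbb T$, and $\varphi-\varphi^0=O(h^2)$ in Lipschitz norm. Let $\varphi_z=\varphi(\cdot-z)$, and let $\partial\varphi_z$ be its derivative in $z$.

**Lemma 1 (Reduced dynamics).** The flow (1) has a unique global solution. After dividing time by $\pi$, it has the form $f=\int_{\mathbb T}\varphi_z\,d\mu_t(z)$. The measure $\mu_0$ has constant density $\alpha=\lambda h^2/(2\pi)$, and $\mu_t$ is carried by neurons whose positions and masses obey

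$$
\dot z=U'(z),\qquad \dot m=2h^2U(z)\,m,\qquad U(z)=\langle r,\varphi_z\rangle.\tag{3}
$$

Moreover $-U''-h^2U=r$, $\|U\|_{C^2}\le C\|r\|_\infty$, and $\|r\|$ is nonincreasing. The density $\varrho_t$ of $\mu_t$ satisfies

$$
|\log(\varrho_t/\alpha)|\le C\int_0^t\|r\|_\infty\,dt'.\tag{4}
$$

*Proof.* The flow conserves $a^2-|\mathbf w|^2$. Let $\beta$ be the angle of $\mathbf w$ plus $\pi/2$, and put $V(\beta)=\mathbb E_\theta[r\,\sigma(\mathbf w\cdot\mathbf x/|\mathbf w|)]$. A neuron of sign $\pm$ obeys

$$\dot\beta=\pm V'(\beta),\qquad \tfrac{d}{dt}|\mathbf w|^2=\pm2V(\beta)|\mathbf w|^2,$$

where $V''+V=(r(\beta)+r(\beta-\pi))/(2\pi)$.

The direction and growth factor of a neuron are continuous functions of its sign and initial direction. These functions solve an ODE that is locally Lipschitz in the supremum norm, because $V''$ is bounded. The risk decreases, so $V$ and $V'$ stay bounded and the solution is global.

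By uniqueness, the solution is invariant under rotation by $h$ combined with a change of sign. Since $k$ is even, it is also invariant under rotation by $\pi$. With $z=\beta/h$ we get $V_{zz}+h^2V=h^2r/\pi$, hence $V=-h^2U/\pi$. This gives (3) for the negative neurons.

Let $\mu$ be $2h$ times their distribution in $z$, weighted by $|\mathbf w|^2$ and restricted to one period. From $f_{\theta\theta}+f=\mathbb E[a|\mathbf w|(\delta_\beta+\delta_{\beta-\pi})]$ we obtain $-f_{xx}-h^2f=\mu-\mu(\cdot-1)$. This is the stated representation of $f$. Finally, $\frac d{dt}\log\varrho=2h^2U-U''$ along a neuron, which gives (4). ∎

The proofs below use the time of (3).

### 4.2 The target

Let $A_1=\{0\}\subset\mathbb T$. Given $A_1,\dots,A_{n-1}$, call their elements *plus points* and the shifts of these by $1$ *minus points*. The two kinds alternate and cut $\mathbb T$ into arcs, the *cells of generation $n$*.

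Give each cell the affine coordinate $u\in[0,1]$ running from its minus end to its plus end. Let $A_n$ consist of the points $u=2/5$, one in each cell. The shift by $1$ maps cells to cells and exchanges the two kinds of ends. Hence $A_n+1$ consists of the points $u=3/5$, and the alternation persists. Define

$$
\Phi_n=\sum_{z\in A_n}\varphi^0_z,\qquad \psi_*=\sum_{n\ge1}M_n\Phi_n,\tag{5}
$$

where $1=M_1>M_2>\cdots$ is a rapidly decreasing sequence, chosen in Section 7.

### 4.3 The learning time

**Theorem 1 (Main result).** There is a Lipschitz profile $\psi_*$ with the following property. For every $n\ge1$ there are positive constants $\varepsilon_n,\delta_n,c_n,C_n,k_n$ such that, under Assumption 1,

$$
c_n\,k^{2n}\log\frac{k^2}{\lambda}\ \le\ T_{\varepsilon_n}(\psi,k)\ \le\ C_n\,k^{2n}\log\frac{k^2}{\lambda}\tag{6}
$$

for every profile $\psi$ with $\|\psi-\psi_*\|_\infty\le\delta_n$, every even $k\ge k_n$, and every $0<\lambda\le\sqrt k$.

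**Remark 1.** The accuracy $\varepsilon_n$ does not depend on $k$. Every fixed initialization scale $\lambda$ is covered, however large or small.

**Corollary 1 (Band-limited targets).** For every $n$ there are an odd integer $N$ and a profile $\psi$ such that the target has frequencies only in $[k,Nk]$ and (6) holds. Up to time $T_{\varepsilon_n}$, the relative error of the Fourier coefficient at frequency $Nk$ is at least $0.99$.

Consequently, for fixed $\lambda$, there is no exponent $p$ for which $T_\varepsilon(\psi,k)\le C(\psi,\varepsilon)k^p$ holds for all band-limited profiles and all $\varepsilon>0$. For the LFP model (2), this bound holds with $p=2$.

## 5 Dynamics in one cell

This section concerns a model problem with no small parameter. A *state* $Y=(y_1,y_2,u_1,u_2)$ records the masses and positions of two clusters of opposite signs. Its potential $W=W_Y$ on $[0,1]$ is defined by

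$$
W''''=\delta_{2/5}-\delta_{3/5}-y_1\delta_{u_1}+y_2\delta_{u_2},\qquad W=W'=0\ \text{ at }0\text{ and }1.\tag{7}
$$

With $s_1=1$ and $s_2=-1$, define the growth rates and contraction rates

$$g_i=s_iW(u_i),\qquad \kappa_i=-s_iW''(u_i).$$

The problem is symmetric under $u\mapsto1-u$, $W\mapsto-W$ and exchange of the indices. Put

$$
\mathcal S=\{Y:\ \tfrac15<u_1<\tfrac12<u_2<\tfrac45,\ \ W'(u_1)=W'(u_2)=0\},
$$

$$
\Sigma=\{Y\in\mathcal S:\ y_1,y_2,g_1,g_2\ge0\}.
$$

The initial and final states will be $Y^0=(0,0,\frac{12}{37},\frac{25}{37})$ and $Y^*=(1,1,\frac25,\frac35)$.

### 5.1 The set of underfitted states

**Lemma 2 (Empty cell).** If $y_1=y_2=0$, the critical points of $W$ are the minima $0,\frac{25}{37}$ and the maxima $\frac{12}{37},1$. At each of them $W''\ne0$. Also $Y^0\in\Sigma$, with $g_1,g_2>0$.

*Proof.* Put $v=|2u-1|$. Solving (7) gives

$$
W'=\frac{11v^2-1}{125}\quad(v\le\tfrac15),\qquad
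W'=\frac{(1-v)(37v-13)}{1000}\quad(v\ge\tfrac15).
$$

All the claims follow. ∎

**Lemma 3 (Structure of $\Sigma$).**

(a) $\Sigma$ is compact. On it, $\frac6{25}\le u_1\le\frac25$ and $\frac35\le u_2\le\frac{19}{25}$, and

$$
\kappa_1=W''(0)=\frac{6g_1}{u_1^2}\ge0,\qquad \kappa_2=-W''(1)=\frac{6g_2}{(1-u_2)^2}\ge0.
$$

(b) On $\Sigma$ we have $\kappa_i+y_i>0$, and $g_1=g_2=0$ holds only at $Y^*$.

(c) The Jacobian of $(W'(u_1),W'(u_2))$ with respect to $(u_1,u_2)$ is invertible on $\Sigma$. Thus, near $\Sigma$, the set $\mathcal S$ is locally a $C^1$ graph over $(y_1,y_2)$.

(d) On these graphs $H=-\partial g/\partial y$ is symmetric. At a point of $\Sigma$ with $g_i=0$, we have $0<-H_{12}<H_{ii}$.

*Proof.* If $W'(a)=W'(b)=0$, integration by parts gives

$$
-W''(a)=\frac{6(W(a)-W(b))}{(b-a)^2}-\int_{(a,b)}\frac{(u-a)(b-u)^2}{(b-a)^2}\,W''''(du).\tag{8}
$$

The reflected formula holds at $b$.

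(a) Applied on $[0,u_1]$, the reflected formula gives $\kappa_1\le6g_1/u_1^2$, with equality exactly when $u_1\le\frac25$.

Suppose $u_1\le\frac25$, and apply (8) on $[u_1,1]$. Since $\kappa_1\ge6g_1/(1-u_1)^2$, we obtain

$$
\tfrac15\big(\tfrac6{25}-u_1\big)+y_2(u_2-u_1)(1-u_2)^2\le0.\tag{9}
$$

Hence $u_1\ge\frac6{25}$ in all cases, and by symmetry $u_2\le\frac{19}{25}$.

Suppose instead that $u_1>\frac25$. Then $u_2-u_1<u_1$, and $W''''\le0$ on $(u_1,u_2)$. Formula (8) on this interval gives

$$\kappa_1\ge\frac{6(g_1+g_2)}{(u_2-u_1)^2}\ge\frac{6g_1}{u_1^2},$$

a contradiction. So $u_1\le\frac25$ and $u_2\ge\frac35$. Now (9) and its reflection bound the masses, which proves compactness. On $[0,u_1]$ and $[u_2,1]$, the function $W$ is a cubic with zero end slopes. This gives the formulas.

(b) If $g_1=0$, then $W=0$ on $[0,u_1]$. Therefore

$$0=2W'(1)=\int(1-u)^2\,W''''(du)=\tfrac15-y_1(1-u_1)^2+y_2(1-u_2)^2,$$

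so $y_1>0$. The other index is symmetric. If $g_1=g_2=0$, then $W$ has compact support in $(0,1)$, so $W''''$ annihilates cubics. This measure has at most four atoms, so it vanishes, and $Y=Y^*$.

(c) The Green function of (7) is jointly $C^2$, so the map in question is $C^1$. Consider variations $\zeta_i$ of $u_i$ and $\chi_i$ of $y_i$ that preserve $W'(u_i)=0$ to first order. The variation $V$ of $W$ satisfies the boundary conditions in (7), and

$$
V''''=\sum_i s_i(-\chi_i\delta_{u_i}+y_i\zeta_i\delta'_{u_i}),\qquad s_iV'(u_i)=\kappa_i\zeta_i.
$$

Testing against $V$ gives

$$
\int_0^1(V'')^2+\sum_iy_i\kappa_i\zeta_i^2=-\sum_i s_i\chi_iV(u_i).\tag{10}
$$

If $\chi=0$, then $V=0$, so $y_i\zeta_i=\kappa_i\zeta_i=0$. By (b), $\zeta=0$.

(d) The function $\frac12\int(W'')^2$ has derivative $-g_i$ in $y_i$, and its derivative in $u_i$ vanishes on $\mathcal S$. Thus $H$ is the Hessian of its restriction to $\mathcal S$, and is symmetric.

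Let $g_1=0$ and take $\chi=(1,0)$. Then $H_{11}=-V(u_1)$ and $H_{12}=V(u_2)$. Since $V\neq0$, (10) gives $V(u_1)<0$. Since $\kappa_1=0$, the function $G=V'$ vanishes at both ends of $[u_1,1]$, and its integral there is positive.

On $(u_1,1)$ we have $G''=-B+J\delta_{u_2}$, where $B$ is a constant and $JG(u_2)=y_2\kappa_2\zeta_2^2\ge0$. Solving this Dirichlet problem gives $G(u_2)=b_1B-b_2J$ with $b_1,b_2>0$. Hence $G(u_2)>0$ forces $B>0$, and $G(u_2)<0$ forces $B<0$.

If $B\le0$, then $G(u_2)\le0$ and $G$ is convex on each side of $u_2$. This gives $G\le0$, which is impossible. So $B>0$ and $G(u_2)\ge0$. By strict concavity, $G>0$ on both open subintervals. Therefore $V(u_1)<V(u_2)<0$, as required. ∎

### 5.2 Approximate trajectories

The two clusters may be born at very different times. The next lemma allows any order and any delay.

**Lemma 4 (Passage from $Y^0$ to $Y^*$).** There is an absolute constant $C$ such that, for every small $\rho>0$, there are $\delta>0$ and $C_\rho$ with the following property. Let $Y(\tau)$, $0\le\tau\le\tau_1$, be a $C^1$ path with positive masses that stays within $\rho$ of $\Sigma$. Suppose that $|Y(0)-Y^0|\le\delta$ and

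$$
|W_Y'(u_i)|\le\delta,\qquad \Big|\frac{d}{d\tau}\log y_i-g_i(Y)\Big|\le\delta.\tag{11}
$$

Then $Y$ stays within $\rho/2$ of $\Sigma$. It is within $\rho$ of $Y^*$ whenever $\tau\ge C\sum_i|\log y_i(0)|+C_\rho$.

*Proof.* By Lemma 3(c) and compactness, we can move the positions by $O(\delta)$, keeping the masses, to obtain a $C^1$ path in $\mathcal S$. It satisfies (11) with $O(\delta)$ in place of $\delta$. It suffices to treat this path.

Fix a small compact neighborhood $\mathcal N$ of $\Sigma$, and let

$$\Sigma_\beta=\{Y\in\mathcal S\cap\mathcal N:\ y_i\ge0,\ g_i\ge-\beta\ \text{ for }i=1,2\}.$$

These compact sets decrease to $\Sigma$ as $\beta\downarrow0$. Take $\beta$ so small that $\Sigma_\beta$ lies within $\rho/4$ of $\Sigma$. The path can leave $\Sigma_\beta$ only through a face $g_i=-\beta$, say with $i=1$.

Points of this face are close to $\Sigma\cap\{g_1=0\}$. There $H_{11}y_1$ is bounded below and $H_{12}<0$, so on the face

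$$\frac{dg_1}{d\tau}=\beta H_{11}y_1+|H_{12}|\,y_2g_2+O(\delta).$$

If $g_2\ge0$, this is positive for $\delta\ll\beta$. If $-\beta\le g_2<0$, the point is close to $Y^*$, where $H_{11}y_1>|H_{12}|y_2$, and it is positive again. So the path stays in $\Sigma_\beta$.

By Lemma 3(d), $H(Y^*)$ is positive definite. Hence, on a fixed small disc $|y-(1,1)|\le\rho_0$ in the graph through $Y^*$,

$$\frac d{d\tau}|y-(1,1)|\le-c\,|y-(1,1)|+O(\delta).$$

Once in this disc, the path comes within $\rho/2$ of $Y^*$ in time $C_\rho$ and stays there. Outside the disc, Lemma 3(b) gives $g_1+g_2\ge c$ on $\Sigma_\beta$ for small $\beta$, with $c$ independent of $\rho$. There $\log(y_1y_2)$ grows at rate at least $c/2$. Since it is bounded above, the time bound follows. ∎

**Remark 2 (The first generation).** For $n=1$ we treat $\mathbb T$ as a single cell, with scale $\ell=1$ and one cluster. Set

$$
Y=(y_1,u_1),\qquad W_Y(z)=\langle\varphi^0_0-y_1\varphi^0_{u_1},\varphi^0_z\rangle,
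$$

with $\Sigma=[0,1]\times\{0\}$, $Y^0=(0,0)$ and $Y^*=(1,0)$. Then $W_Y'(u_1)=-u_1(1-|u_1|)/4$. On $\Sigma$ we have $g_1=(1-y_1)/48$ and $\kappa_1=(1-y_1)/4$.

The empty potential has a nondegenerate maximum at $0$, a nondegenerate minimum at $1$, and no other critical point. Conditions (11) give $u_1=O(\delta)$ and a perturbed logistic equation for $y_1$. So Lemma 4 holds in this case too.

## 6 Dynamics of clusters

Fix $n$. We assume that $M_1=1$ and that, for small numbers $\eta_1,\dots,\eta_n$,

$$
M_i\le\eta_iM_{i-1}\ \ (2\le i\le n),\qquad
\Big\|\psi-\sum_{l\le i}M_l\Phi_l\Big\|_\infty\le\eta_iM_i\ \ (1\le i\le n).\tag{12}
$$

Write $M=M_n$, $\bar M=M_{n-1}$ and $\eta=\eta_n$. If $n=1$, put $\bar M=1/\eta$.

The order of the constants matters. **The constants $c,C$ depend only on $n$.** They do not depend on the $M_i$, the $\eta_i$, $\psi$, $\lambda$ or $h$. We always take $h$ small last, depending on the $M_i$ and $\eta_i$. A quantity is $o(1)$ if it falls below any given tolerance when $\eta$ is small, depending only on $n$ and that tolerance, and $h$ is then small.

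### 6.1 Reduction to finitely many variables

A *clustering with error $\omega$* is a finite family of disjoint sets of neurons, each contained in an arc of length at most $\omega$, such that all other neurons have total mass at most $\omega$. Let $m_j$ be the mass of cluster $j$, and $z_j$ the position of a marked neuron in it. The total mass will always be at most $C$. Define

$$
\bar r=\psi-\sum_jm_j\varphi_{z_j},\qquad \bar U(z)=\langle\bar r,\varphi_z\rangle,\qquad p_j=\bar U(z_j),\qquad q_j=\bar U'(z_j).
$$

Then $\|r-\bar r\|_\infty+\|U-\bar U\|_{C^2}\le C\omega$, and

$$\dot z_j=q_j+O(\omega),\qquad \dot m_j=2h^2m_j(p_j+O(\omega)).\tag{13}$$

Put $v=\sum_jm_j(q_j\,\partial\varphi_{z_j}+2h^2p_j\varphi_{z_j})$. The kernel $\langle\varphi_z,\varphi_{z'}\rangle$ is $C^2$. Differentiating gives, up to errors $O(\omega)$,

$$
\begin{aligned}
\dot q_j&=\bar U''(z_j)q_j-\langle v,\partial\varphi_{z_j}\rangle,\\
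\tfrac d{dt}(m_jq_j^2)&=-2\langle v,m_jq_j\,\partial\varphi_{z_j}\rangle+2m_j(\bar U''(z_j)+h^2p_j)q_j^2,\\
\tfrac d{dt}(2h^2m_jp_j^2)&=-2\langle v,2h^2m_jp_j\varphi_{z_j}\rangle+4h^2m_jp_j(q_j^2+h^2p_j^2).
\end{aligned}\tag{14}
$$

The positions $z_j$ will always be separated modulo $1$ by at least $c$. Then

$$
\Big\|\sum_j(a_j\varphi_{z_j}+b_j\,\partial\varphi_{z_j})\Big\|^2\ge c\sum_j(a_j^2+b_j^2).\tag{15}
$$

Indeed, at $h=0$ these functions are linearly independent, as their second derivatives show. Compactness and continuity in $L^2$ give the uniform bound.

### 6.2 Clusters near target points

Let $J$ index a family of clusters, one for each point $z_j^*$ of $A_1\cup\dots\cup A_i$, where $i$ is $n-1$ or $n$. Put $m_j^*=M_l$ when $z_j^*\in A_l$, and define

$$
\Delta=\max_{j\in J}\big(|m_j-m_j^*|+m_j|z_j-z_j^*|\big),\qquad
d=\max_{j\in J}|z_j-z_j^*|,\qquad
\Gamma=\max_{j\in J}(|p_j|+|q_j|),
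$$

$$
F=\psi-\sum_{j\in J}m_j^*\varphi_{z_j^*}-\sum_{j\notin J}m_j\varphi_{z_j}.
$$

Let $P$ be the orthogonal projection onto the complement of $\operatorname{span}\{\varphi_{z_j^*},\partial\varphi_{z_j^*}:j\in J\}$.

**Lemma 5 (Linearization).** There is $d_0>0$, depending only on $i$, such that for $d\le d_0$,

$$
c\Delta\le\|\bar r-F\|\le\|\bar r-F\|_\infty\le C\Delta,\qquad \Delta\le C(\|F\|+\Gamma),
$$

$$
\|\bar r-PF\|\le C\Gamma+C\sqrt d\,(\|F\|+\Delta).
$$

*Proof.* The uniform bound holds because $\varphi$ is Lipschitz. Since $\|\partial\varphi_z-\partial\varphi_{z'}\|\le C|z-z'|^{1/2}$, we have $\bar r=F-e+O(\sqrt d\,\Delta)$ in $L^2$, where

$$e=\sum_{j\in J}\big[(m_j-m_j^*)\varphi_{z_j^*}+m_j(z_j-z_j^*)\,\partial\varphi_{z_j^*}\big].$$

By (15), $\|e\|\ge c\Delta$. This proves the first lower bound.

The inner products of $\bar r$ with $\varphi_{z_j^*}$ and $\partial\varphi_{z_j^*}$ are $O(\Gamma+\sqrt d\,\|\bar r\|)$. By (15), so is $\|(I-P)\bar r\|$. Applying $I-P$ to the expansion of $\bar r$ bounds $\Delta$. Applying $P$ gives the last estimate. ∎

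Suppose now that there is exactly one cluster for each point of $A_1\cup\dots\cup A_n$, and take $i=n$. Put

$$\mathcal D=\sum_jm_j(q_j^2+2h^2p_j^2).$$

**Lemma 6 (Relaxation).** There is $\nu_n>0$, depending only on $n$, with the following property for small $\eta$. Suppose $\Delta(s)\le\nu_nM$. For $t\ge s$, and as long as $\omega\le h^{10}$, we have $m_j\ge M/2$, $d\le d_0$, and

$$
\Delta(t)+\|r(t)\|_\infty\le C(\Delta(s)+\eta M),\qquad
\mathcal D(t)\le e^{-ch^2M(t-s)}\mathcal D(s)+h^6.
$$

*Proof.* Here $\|F\|_\infty\le2\eta M$. While $d\le d_0$, Lemma 5 and the monotonicity of $\|r\|$ give the first estimate. For small $\nu_n$ and $\eta$, that estimate implies $m_j\ge M/2$ and $d<d_0$, so it persists.

Summing (14) and using (15), we get

$$
\dot{\mathcal D}\le\sum_j\big(-cm_j+C(\nu_n+\eta)M\big)\,m_j(q_j^2+h^4p_j^2)+C\omega\le-ch^2M\mathcal D+C\omega.
$$

This gives the second estimate. ∎

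### 6.3 Old clusters decouple the cells

Call the clusters belonging to $A_1\cup\dots\cup A_{n-1}$ *old*, and now let $J$ be the set of old clusters. Suppose that each cell of generation $n$ contains at most one further cluster, called *new*. Assume that it has mass at most $CM$ and coordinate in $[\frac15,\frac9{20}]$.

The state $Y$ of a cell is defined as follows. Its new cluster has mass $My_1$ and coordinate $u_1$. The new cluster of the opposite cell, shifted by $1$, has mass $My_2$ and coordinate $u_2$. An absent cluster has mass zero.

Let $\mathcal W$ be the function on $\mathbb T$ equal to $\ell^3W_Y(u)$ on each cell, where $\ell$ is the length of that cell. It is a $C^1$ profile. For $n=1$, use Remark 2.

**Lemma 7 (Decoupling).** Suppose that the old clusters satisfy $m_j\ge\bar M/2$, $d\le d_0$ and $\Gamma=o(M)$. Then

$$\Delta+\|\bar r\|_\infty\le CM,\qquad d\le C\eta,\qquad \|\bar U-M\mathcal W\|_{C^1}=o(M).$$

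Outside the short arcs joining $z_j$ to $z_j^*$ for old $j$, and their shifts by $1$, we have $\bar U''=M\mathcal W''+o(M)$ uniformly. On each such arc, $\bar U''/M$ is within $o(1)$ of the interval between the two one-sided limits of $\mathcal W''$ at the cell boundary.

*Proof.* For $n=1$ this is immediate from (12). Let $n\ge2$. We have $F=F_0+o(M)$ uniformly, where $F_0=M\Phi_n-\sum_{\rm new}m_j\varphi^0_{z_j}$. Lemma 5 gives $\Delta+\|\bar r\|_\infty\le CM$. Hence $d\le CM/\bar M\le C\eta$, and $\|\bar r-PF\|=o(M)$.

As $h\to0$, the functions $\varphi_{z_j^*}$ and $\partial\varphi_{z_j^*}$ converge uniformly. By a dimension count, their limits span all functions that change sign under the shift by $1$ and are affine on each cell, with jumps allowed. So in the limit, $P$ subtracts the best affine fit on each cell.

By (7), $-M\mathcal W''$ differs from $F_0$ by an affine function on each cell, and is orthogonal to affine functions there. Hence $PF=-M\mathcal W''+o(M)$ uniformly. Pairing with $\varphi_z$ and $\partial\varphi_z$ proves the $C^1$ estimate.

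On a cell with the short arcs removed, $\bar r-PF$ is within $O(h^2)$ of an affine function. Its $L^2$ bound therefore gives a uniform bound $o(M)$. On a short arc, the continuous function $\bar r$ is within $\eta M+O(h^2)$ of an affine function. So it lies between its end values, up to $o(M)$. The claims follow from $\bar U''=-\bar r-h^2\bar U$. ∎

## 7 Proof of the learning-time law

Define

$$D_n=h^{-2n}\log(1/\alpha)\qquad(n\ge0).$$

Since $\lambda\le\sqrt k$, we have $\alpha\le Ch^{3/2}$ and $D_0\ge\log(1/h)$. Let $\mathcal W_0$ be the function $\mathcal W$ with no new clusters, and set

$$\varepsilon_n=\tfrac12M_n\|\mathcal W_0''\|.$$

The norm here is positive and depends only on $n$.

**Lemma 8 (One generation).** There are $\eta_1,\eta_2,\dots>0$, with $\eta_n$ depending only on $n$, such that the following holds under (12) for small $h$. There is a time $t_n\le CD_n/M_n$ at which the neurons have a clustering indexed by $A_1\cup\dots\cup A_n$, with

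$$
\omega\le e^{-cD_n},\qquad \Delta\le\nu_nM_n,\qquad \mathcal D\le h^5,\qquad \int_0^{t_n}\|r\|_\infty\,dt\le CD_n.\tag{16}
$$

The total mass is at most $C$ on $[0,t_n]$, and

$$\|r(t_n)\|<\varepsilon_n<\|r(cD_n/M_n)\|.\tag{17}$$

*Proof.* We use induction on $n$. At $t_0=0$ there are no clusters, and the total mass is $2\alpha$. Put $s=t_{n-1}$. By (4) and the induction hypothesis,

$$e^{-CD_{n-1}}\le\varrho_s\le e^{CD_{n-1}}.\tag{18}$$

**1. The plateau.** Let $T=\gamma D_n/M$, where $\gamma>0$ will depend only on $n$. If $n\ge2$, let $\omega_1$ be the square root of the error bound in (16) for generation $n-1$. If $n=1$, let $\omega_1=\alpha^{9/10}$, which is at most $h^{5/4}$.

Consider the maximal interval in $[s,s+T]$, starting at $s$, on which the old clustering has error at most $\omega_1$. If $n\ge2$, Lemma 6 for generation $n-1$ gives $\mathcal D\le2h^5$ there. Hence Lemma 7 applies with no new clusters. In particular $\|r\|_\infty\le CM$ and $\|r\|>\varepsilon_n$.

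By Lemma 2 and Remark 2, the maxima of $\mathcal W_0$ are the old points $z_j^*$ and one further point in each cell. The minima are their shifts by $1$. Both one-sided second derivatives are negative at every maximum and positive at every minimum. By Lemma 7, we can therefore choose disjoint closed arcs around the critical points, depending only on $n$, such that:

- $U''\le-cM$ on the arcs around maxima, which we call attracting;
- $U''\ge cM$ on the arcs around minima, which we call repelling;
- outside the interiors of these arcs, $U'$ has the sign of $\mathcal W_0'$ and $|U'|\ge cM$.

The old clusters lie in attracting arcs, so their diameters do not increase. The mass of any neuron changes by a factor at most

$$e^{Ch^2MT}=e^{C\gamma D_{n-1}}.\tag{19}$$

For small $\gamma$, the error thus stays strictly below $\omega_1$. So these estimates hold on all of $[s,s+T]$. Since $\|r\|$ is nonincreasing, this proves the second inequality in (17).

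**2. Depletion.** The attracting arcs are forward invariant. For each of them, let its cluster be the set of neurons in it at time $s+T/2$. This enlarges the old clusters, whose marked neurons we keep, and creates one new cluster in each cell. At time $s+T$, all diameters are at most $e^{-cMT}$.

A neuron outside the repelling arcs never enters one, and reaches an attracting arc within time $C/M$. So a neuron belonging to no cluster stayed in one repelling arc throughout $[s,s+T/2-C/M]$. Two neurons in such an arc separate at rate at least $cM$. The positions of these neurons at time $s$ therefore have Lebesgue measure at most $Ce^{-cMT}$.

Now use (18), (19) and $D_{n-1}=h^2D_n$. At time $s+T$, the new clustering satisfies

$$
\omega\le e^{-2c_*D_n},\qquad e^{-CD_{n-1}}\le m_j\le\omega_1\quad\text{for new }j,\tag{20}
$$

where $c_*>0$ depends only on $n$. The lower bound on $m_j$ comes from the neurons that were already in the attracting arc at time $s$.

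During the plateau,

$$\|\partial_tf\|\le C\int(|U'|+h^2|U|)\,d\mu\le Ch^{5/4}.$$

For the marked neuron of a new cluster,

$$\tfrac d{dt}U'(z_j)=U''(z_j)U'(z_j)-\langle\partial_tf,\partial\varphi_{z_j}\rangle,$$

and $U''(z_j)\le-cM$ on $[s+T/2,s+T]$. Hence $|q_j|\le Ch^{5/4}/M$ at time $s+T$. Every cell is then in a state $Y^0+o(1)$.

**3. Growth of the new clusters.** We first show that the positions and the old masses stay in equilibrium while the new masses grow. Define

$$
E=\sum_{\rm all}m_jq_j^2+bM\sum_{\rm new}q_j^2+2h^2\sum_{\rm old}m_jp_j^2.
$$

The middle sum controls new clusters even when their mass is exponentially small. We will choose $b$ small, then a tolerance $\rho$ small, and then $\eta$, all depending only on $n$.

Consider the maximal interval in $[s+T,\ s+T+C_*D_n/M]$, starting at $s+T$, on which:

1. $\omega\le e^{-c_*D_n}$;
2. the state of every cell is within $\rho$ of $\Sigma$;
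3. the old clusters satisfy $m_j\ge\bar M/2$ and $d\le d_0$;
4. $E\le\eta h^2M^2\bar M$.

The constant $C_*$ is fixed below and does not depend on $\rho$. All four conditions hold strictly at the start, since $E\le Ch^{5/2}/M$ there. We show that they remain strict.

*Condition 3.* Condition 4 gives $|p_j|\le\sqrt\eta\,M$ for old $j$, and $q_j=o(M)$ for all $j$. So Lemma 7 applies. It gives $\|r\|_\infty\le CM$ and makes condition 3 strict.

*Condition 4.* Split $v=v_1+v_2$, where $v_2=2h^2\sum_{\rm new}m_jp_j\varphi_{z_j}$. Then $\|v_2\|\le Ch^2M^2$. By (14), the terms of $\dot E$ that contain $v$ are

$$
-2\langle v,v_1\rangle-2bM\sum_{\rm new}q_j\langle v,\partial\varphi_{z_j}\rangle
\le-\|v_1\|^2+Cb^2M^2\sum_{\rm new}q_j^2+Ch^4M^4.
$$

By (15),

$$\|v_1\|^2\ge2c_0\Big(\sum_{\rm all}m_j^2q_j^2+h^4\sum_{\rm old}m_j^2p_j^2\Big).$$

For old $j$ we have $|\bar U''(z_j)|+|p_j|\le CM\le C\eta m_j$. Their remaining terms in (14) are therefore absorbed, and

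$$
\dot E\le-c_0\sum_{\rm old}m_j^2(q_j^2+h^4p_j^2)+\sum_{\rm new}Q_jq_j^2+Ch^4M^4,
$$

$$
Q_j=-c_0m_j^2+2(m_j+bM)\bar U''(z_j)+C(b^2+h^2)M^2.
$$

For a new cluster, Lemma 7 gives $\bar U''(z_j)=-M\ell\kappa_1+o(M)$, where $\ell$ and $\kappa_1$ refer to its own cell. By Lemma 3, or Remark 2 when $n=1$, we have $\kappa_1\ge-C\rho$ and $\kappa_1+y_1\ge2a_0$, with an absolute constant $a_0>0$. Thus

$$
\frac{Q_j}{M^2}\le
\begin{cases}
-c_0a_0^2+C\rho+Cb^2+o(1),&y_1\ge a_0,\\
-2b\ell a_0+Cb^2+o(1),&y_1<a_0.
\end{cases}
$$

Choosing $b$, $\rho$ and $\eta$ small in this order gives $Q_j\le-cM^2$. For small $h$ it follows that

$$\dot E\le-ch^2\bar ME+Ch^4M^4.$$

Hence $E\le Ch^2M^4/\bar M\le C\eta^2h^2M^2\bar M$, and condition 4 is strict.

*Condition 2.* In a cell of length $\ell$, use the time $\tau=2h^2M\ell^3(t-s-T)$. By (13), Lemma 7 and $q_j=o(M)$, the state satisfies (11) with $\delta=o(1)$. Lemma 4 makes condition 2 strict.

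By (20), the same lemma puts the state within $\rho$ of $Y^*$ for $\tau\ge CD_{n-1}+C_\rho$. Since $D_{n-1}\to\infty$ as $h\to0$, the term $C_\rho$ can be absorbed. Fix $C_*$ so that the duration $C_*D_n/M$ exceeds this time in every cell.

*Condition 1.* On $\Sigma$ we have $W''(u_1)\le0$ and $W''(1)\le0$, by Lemma 3(a). Every old point $z_j^*$ is the plus end of both adjacent cells. So Lemma 7, with Remark 2 when $n=1$, gives

$$U''\le(C\rho+o(1))M$$

on the arc spanned by any cluster, old or new. Diameters therefore grow by a factor at most $\exp((C\rho+o(1))C_*D_n)$. This is less than $e^{c_*D_n/2}$ for small $\rho$ and $\eta$. The mass outside the clusters grows by a factor at most $e^{CD_{n-1}}$. By (20), condition 1 is strict.

The interval is therefore complete, and at its end all cells are within $\rho$ of $Y^*$. Lemma 5 for the old clusters then applies with $\|F\|+\Gamma\le(C\rho+o(1))M$. Thus $\Delta\le C\rho M$, now taken over all clusters.

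**4. Relaxation.** Apply Lemma 6 for a further time

$$C\,h^{-2}M^{-1}\log(1/h)\le CD_n/M,$$

which brings $\mathcal D$ below $h^5$. During this time $\|r\|_\infty\le C(\rho+\eta)M$. So the error of the clustering grows by a factor at most $e^{C(\rho+\eta)D_n}$. For small $\rho$ and $\eta$ it stays below $e^{-c_*D_n/2}\le h^{10}$, which justifies the use of Lemma 6 throughout.

Call the final time $t_n$. For small $\rho$ and $\eta$, we have $\Delta\le\nu_nM$ and $\|r(t_n)\|<\varepsilon_n$. The interval $[s,t_n]$ has length at most $CD_n/M$. On it $\|r\|_\infty\le CM$ and the total mass is bounded. This proves the remaining assertions. ∎

**Proof of Theorem 1.** The numbers $\eta_n$ in Lemma 8 do not depend on the masses. So we can choose $M_1=1,M_2,\dots$ decreasing fast enough that

$$
M_n\le\eta_nM_{n-1},\qquad \sum_{l>n}M_l\|\Phi_l\|_\infty\le\tfrac12\eta_nM_n,\qquad \sum_n3^nM_n<\infty.
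$$

The last condition makes the profile (5) Lipschitz. Put $\delta_n=\frac12\min_{i\le n}\eta_iM_i$. Every profile within $\delta_n$ of $\psi_*$ satisfies (12).

By (17) and the monotonicity of $\|r\|$, the learning time lies between $cD_n/M_n$ and $CD_n/M_n$. Finally,

$$D_n=(k/\pi)^{2n}\log\frac{2k^2}{\pi\lambda},$$

and the two time scales differ by the factor $\pi$. This gives (6). ∎

**Proof of Corollary 1.** Take a Fejér mean of $\psi_*$ within $\delta_n/2$ of it. Add $\frac12\delta_n\cos(N\pi x)$, where $N$ is odd and larger than the degree of that mean. The result is a band-limited profile to which Theorem 1 applies.

Up to time $t_n$ the total mass is at most $C$, independently of $N$. Hence

$$
\Big|\int_0^1f\,e^{-iN\pi x}\,dx\Big|\le\frac{C}{N^2\pi^2-h^2}.
$$

The corresponding coefficient of the target is $\delta_n/4$. For large $N$, the ratio is at most $0.01$. The last assertion of the corollary follows by taking $2n>p$. ∎

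## 8 Discussion

In the LFP model, the activation determines how fast each frequency is learned. Theorem 1 shows that, once neurons move, the time also depends on what the network has already learned. Fitting one generation of the target removes neurons from the places where the next generation needs them, and each generation costs a further factor $k^2$. Since the law holds on an open set of profiles, it does not depend on corners in the target or on an exact choice of its values.

The result has definite limits. It concerns the infinite-width population flow on the circle, without biases. The balanced initialization is used essentially, because it prevents neurons from changing sign, and independent Gaussian output weights are not covered. The accuracies $\varepsilon_n$ are not explicit. Finally, we let $k\to\infty$ for each fixed $n$. We do not prove that a single target at a fixed frequency converges more slowly than every power of time. By this method, that would require estimates uniform in the generation.

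## References

- R. Basri, D. Jacobs, Y. Kasten, S. Kritchman (2019). The convergence rate of neural networks for learned functions of different frequencies. arXiv:1906.00425.
- E. Boursier, N. Flammarion (2025). Early alignment in two-layer networks training is a two-edged sword. *JMLR* 26.
- L. Chizat, F. Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. arXiv:1805.09545.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh (2017). Gradient descent can take exponential time to escape saddle points. *NeurIPS*.
- T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang (2020). On the exact computation of linear frequency principle dynamics and its generalization. arXiv:2010.08153.
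- H. Maennel, O. Bousquet, S. Gelly (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- N. Rahaman et al. (2019). On the spectral bias of neural networks. *ICML*.
- F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna (2019). Gradient dynamics of shallow univariate ReLU networks. arXiv:1906.07842.
- S. Wojtowytsch (2020). On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.
- S. Wojtowytsch, W. E (2020). Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Transactions on Artificial Intelligence* 1.
- Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao, Z. Ma (2019). Frequency principle: Fourier analysis sheds light on deep neural networks. arXiv:1901.06523.
- S. Zhang, H. Zhao, Y. Zhong, H. Zhou (2023). Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301.
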